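\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal H}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\title{A Short Proof of the Minimax Rate for Classification with Abstention\\
under Class-Conditional Error Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary classifiers that must keep the error on each class below a given level while abstaining as rarely as possible. Kalan, Deng and Hamidi showed that, with $n$ samples and a class of VC dimension $d$, the minimax excess abstention risk is of order $\sqrt{d/n}$ up to logarithmic factors. We give a one-page proof of their lower bound. It adds three elementary inequalities and then applies Hoeffding's inequality and Cauchy--Schwarz once each. It needs no decoder, packing or testing lemma, and it treats all $d\ge4$ together. The proof gives explicit constants and a stronger probability bound for large $d$. We also include the upper bound, without its logarithmic factor.
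\end{abstract}

\section{Introduction}

A screening test may be required to miss few sick patients and also to raise few false alarms. When the two populations overlap, it can often meet both requirements only by declining to decide some cases. Each undecided case has a cost, so one wants to know how much unnecessary abstention is caused by learning the test from a finite sample.

\citet{KDH} answered this question for hypothesis classes of VC dimension $d$. Their main result is that the minimax excess probability of abstention is $\sqrt{d/n}$, up to logarithmic factors. The upper bound (their Theorems~1 and~2) follows from uniform convergence. Most of the work lies in the lower bound (their Theorem~3), which covers randomized learners that may exceed the error levels slightly.

In this work, we give a simpler proof of that lower bound, at full strength. The hard distributions are indexed by a sign vector. We choose them so that a weighted sum of the two errors and the abstention probability is bounded below in terms of one \emph{linear} statistic, the correlation between the signs and one of the two learned classifiers. By linearity, a randomized learner is handled by passing to its mean. The statistic is a sum of independent random signs when the data carry no information, and one change of measure transfers its tail bound to the actual data. To cover the whole minimax characterization, we also give the short argument for the upper bound.

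\section{Related Work}

\citet{Lei} studied the minimization of ambiguity under two class-conditional constraints, an alternative to the fixed rejection cost of \citet{Chow}. The distribution-free theory is due to \citet{KDH}, whose proof of the lower bound is the only earlier one we know. They perturb both classes on pairs of shattered points, decode the learner's output into a sign vector, and use five counting variables to compare ambiguity with Hamming distance. For $d\ge18$, they then use a Gilbert--Varshamov packing, a Kullback--Leibler computation, and an extension of the Fano--Tsybakov bound to randomized estimators. For $4\le d\le17$, they argue separately with Le Cam's method and Pinsker's inequality. We take from them the paired points, the oracle with zero ambiguity, and the pointwise inequality $h_0h_1\ge h_0+h_1-1$. The other steps just listed are not needed here.

Neyman--Pearson classification constrains only one of the two errors. Empirical minimization under a relaxed constraint is standard in that setting \citep{SN}, and minimax rates over VC classes were obtained by \citet{KK}. As in their lower bound, we keep one class-conditional distribution fixed and vary the other.

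Finally, combining a change of measure with a small-ball probability under the prior is a known alternative to packing arguments. \citet{DW} give a version based on mutual information, and \citet{CGZ} treat general $f$-divergences, including $\chi^2$. Our Cauchy--Schwarz step is essentially the case $p=2$ of the bound behind Corollary~1 of \citet{VEG}. \citet{VJ} use related inequalities to obtain strong converses in estimation. We claim no novelty for this device, and we prove the one-line instance that we use. Our contribution is the reduction that makes it apply directly to the constrained problem.

\section{Problem Setting}

We use the model of \citet{KDH}. A distribution $P$ on $\mathcal X\times\{0,1\}$ has feature marginal $P_X$, class probabilities $\pi_0,\pi_1>0$, and class-conditional distributions $P_0,P_1$. Given measurable $h_0,h_1:\mathcal X\to\{0,1\}$, label $j$ is proposed at $x$ if $h_j(x)=1$, and the classifier abstains if both labels are proposed. The class-conditional errors and the ambiguity risk are
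\[
R_j(h_j):=\E_{P_j}[1-h_j(X)],
\qquad
R_{\amb}(h_0,h_1):=\E_{P_X}[h_0(X)h_1(X)].
\]
Throughout, $\Hc$ is a class of such functions with VC dimension $1\le d<\infty$. For levels $\alpha_0,\alpha_1\in(0,1)$, the benchmark is
\begin{equation}\label{eq:population}
R^*_{\amb}:=\inf\bigl\{R_{\amb}(h_0,h_1):\ h_0,h_1\in\Hc,\ R_0(h_0)\le\alpha_0,\ R_1(h_1)\le\alpha_1\bigr\}.
\end{equation}
We write $\mathcal P_{\Hc}(\alpha_0,\alpha_1,\pi_0,\pi_1)$ for the set of distributions with class probabilities $\pi_0,\pi_1$ under which some pair meets the constraints in \eqref{eq:population}. The \textbf{excess ambiguity risk} is $\mathcal E_{\amb}:=R_{\amb}-R^*_{\amb}$.

A learner receives an i.i.d.\ sample $S^n=\{(X_i,Y_i)\}_{i=1}^n$ from $P$ and an independent random seed $\zeta$, and returns a pair $(\widetilde h_0,\widetilde h_1)$. A bar denotes an average over the seed with the sample held fixed, as in $\overline R_j(\widetilde h_j):=\E_\zeta R_j(\widetilde h_j)$.

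\section{Minimax Rates}

We state the upper bound first, and then the lower bound whose proof is our main contribution.

\subsection{Empirical Constrained Learner and Upper Bound}

Let $n_j$ count the observations with label $j$, and let $\mathcal E_n:=\{n_0>0,\ n_1>0\}$. On this event, let $\widehat R_j$ and $\widehat R_{\amb}$ be the risks under the empirical distribution. Given tolerances $\epsilon_0,\epsilon_1>0$, \citet{KDH} take
\begin{equation}\label{eq:empirical}
(\widehat h_0,\widehat h_1)\in\operatorname*{arg\,min}_{h_0,h_1\in\Hc}
\bigl\{\widehat R_{\amb}(h_0,h_1):\ \widehat R_j(h_j)\le\alpha_j+\epsilon_j/2\ \text{ for }j=0,1\bigr\}.
\end{equation}
Their randomized learner sets $\widetilde h_j=\widehat h_j$ with probability $q_j:=\alpha_j/(\alpha_j+\epsilon_j)$, and $\widetilde h_j\equiv1$ otherwise.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $P\in\mathcal P_{\Hc}(\alpha_0,\alpha_1,\pi_0,\pi_1)$ and $\delta\in(0,1)$. Put $\epsilon(k):=C\sqrt{(d+\log(1/\delta))/k}$ for a large enough universal constant $C$, and let $\epsilon_j$ be any function of $n_j$ with $\epsilon_j\ge\epsilon(n_j)$. Given $\mathcal E_n$, with probability at least $1-2\delta-\delta/\Pb(\mathcal E_n)$, problem \eqref{eq:empirical} has a solution, and every solution satisfies, for $j=0,1$,
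\begin{align}
R_j(\widehat h_j)&\le\alpha_j+\epsilon_j,
&\mathcal E_{\amb}(\widehat h_0,\widehat h_1)&\le\epsilon(n),\label{eq:det}\\
\overline R_j(\widetilde h_j)&\le\alpha_j,
&\overline{\mathcal E}_{\amb}(\widetilde h_0,\widetilde h_1)&\le\epsilon(n)+\frac{\epsilon_0}{\alpha_0}+\frac{\epsilon_1}{\alpha_1}.\label{eq:rand}
\end{align}
\end{theorem}

Let $\pi_{\min}:=\min\{\pi_0,\pi_1\}$. By the Chernoff bound, $n_j\ge n\pi_j/2$ for both $j$ outside an event of probability at most $2e^{-n\pi_{\min}/8}$. Hence the choice $\epsilon_j=C\sqrt{(d\log(en_j)+\log(1/\delta))/n_j}$ gives Theorems~1 and~2 of \citet{KDH}. The choice $\epsilon_j=\epsilon(n_j)$ removes their logarithm. This gain comes only from using the sharp VC inequality in their argument.

\subsection{Minimax Lower Bound}

The lower bound concerns learners that nearly respect the constraints. We do not require their outputs to lie in $\Hc$.

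\begin{definition}[Approximate learner]\label{def:learner}
Let $r_0,r_1\ge0$ and $\delta\in(0,1)$. A learner is \textbf{$(r_0,r_1,\delta)$-approximate} if, for each $P\in\mathcal P_{\Hc}(\alpha_0,\alpha_1,\pi_0,\pi_1)$, with probability at least $1-\delta$ over $S^n$,
\begin{equation}\label{eq:feasible}
\overline R_0(\widetilde h_0)\le\alpha_0+r_0
\qquad\text{and}\qquad
\overline R_1(\widetilde h_1)\le\alpha_1+r_1.
\end{equation}
\end{definition}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge4$, $n\ge13d$, $\alpha_0,\alpha_1\in(0,\frac{49}{100}]$ and $\pi_0=\pi_1=\frac12$. Put $m:=\lfloor d/2\rfloor-1$, and suppose that
\[
\rho:=\frac{r_0}{\alpha_0}+\frac{r_1}{\alpha_1}\le\frac1{500}\sqrt{\frac dn}.
\]
For each $(r_0,r_1,\delta)$-approximate learner, some $P\in\mathcal P_{\Hc}(\alpha_0,\alpha_1,\frac12,\frac12)$ satisfies
\[
\Pb_{S^n\sim P^n}\left(\overline{\mathcal E}_{\amb}(\widetilde h_0,\widetilde h_1)\ge\frac{\alpha_0+\alpha_1}{1000}\sqrt{\frac dn}\right)
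\ge1-\delta-e^{-m/5}.
\]
\end{theorem}

\begin{remark}
For $\delta<1/6$, the right side exceeds $5/6-e^{-1/5}>1/70$. Theorem~\ref{thm:lower} therefore contains Theorem~3 of \citet{KDH}, with their constants set to
\[
c=13,\qquad c_0=\frac1{500},\qquad c_1=\frac{\alpha_0+\alpha_1}{1000},\qquad c_2=\frac1{70}.
\]
As $d$ grows, our probability bound tends to $1-\delta$ exponentially fast. We do not need their assumption that $\Hc$ contains the constant function $1$.
\end{remark}

The idea of the proof is as follows. We take $m$ pairs of shattered points and let class~$1$ weigh them all equally. Class~$0$ favors one point of each pair by a relative amount $\gamma\asymp\sqrt{d/n}$. The error budget lets $h_1$ reject half of the points. It lets $h_0$ reject half as well, but only if they are the lighter half. Any point that neither rejects is ambiguous. So the ambiguity is at least of order $\gamma$ unless $h_0$ is strongly correlated with the hidden choice of heavier points, and $n$ observations are too few to achieve this reliably. Appendix~\ref{app:lower} gives the complete proof.

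\section{Conclusion}

The minimax lower bound for abstention under class-conditional constraints follows from one linear inequality between the risks and one tail bound for random signs. Together with Theorem~\ref{thm:upper}, it identifies the rate as $\sqrt{d/n}$, with no logarithmic gap, for balanced classes and fixed error and confidence levels in the stated ranges. We have not optimized the numerical constants or the dependence on $\alpha_0$ and $\alpha_1$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper} [Upper bound]}

We use two textbook facts about a class $\mathcal G$ of $\{0,1\}$-valued functions with VC dimension at most $v$, where $v\ge1$, under the usual measurability conventions. By Sauer's lemma, $\mathcal G$ induces at most $(ek/v)^v$ labelings of any $k\ge v$ points. By the sharp VC inequality, for i.i.d.\ $X_1,\dots,X_k$ and a universal constant $K$, with probability at least $1-\delta$,
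\begin{equation}\label{eq:vc}
\sup_{g\in\mathcal G}\Bigl|\frac1k\sum_{i=1}^kg(X_i)-\E g(X_1)\Bigr|\le K\sqrt{\frac{v+\log(1/\delta)}{k}}.
\end{equation}
This is Theorem~8.3.23 of \citet{Vershynin} combined with the bounded differences inequality \citep{McDiarmid}.

\begin{proof}
The products $h_0h_1$ with $h_0,h_1\in\Hc$ induce at most $(10e)^{2d}<2^{10d}$ labelings of $10d$ points, so their VC dimension is below $10d$. Take $C\ge2\sqrt{10}\,K$. Apply \eqref{eq:vc} to these products on the full sample, and to $\Hc$ on each class conditionally on the labels. Given $\mathcal E_n$, with probability at least $1-2\delta-\delta/\Pb(\mathcal E_n)$,
\[
\sup_{\Hc\times\Hc}|\widehat R_{\amb}-R_{\amb}|\le\epsilon(n)/2,
\qquad
\sup_{\Hc}|\widehat R_j-R_j|\le\epsilon_j/2\quad(j=0,1).
\]
On this event, every pair $(h_0,h_1)$ feasible for \eqref{eq:population} is feasible for \eqref{eq:empirical}. The empirical objective takes finitely many values, so a minimizer exists. Any minimizer satisfies $R_j(\widehat h_j)\le\alpha_j+\epsilon_j$ and $R_{\amb}(\widehat h_0,\widehat h_1)\le R_{\amb}(h_0,h_1)+\epsilon(n)$, which proves \eqref{eq:det}.

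For \eqref{eq:rand}, note that $\overline R_j(\widetilde h_j)=q_jR_j(\widehat h_j)\le\alpha_j$. Randomization changes the pair with probability at most $\sum_j(1-q_j)\le\sum_j\epsilon_j/\alpha_j$, and a change raises the ambiguity by at most one.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} [Minimax lower bound]}\label{app:lower}

Apart from Cauchy--Schwarz, we use only the inequality of \citet{Hoeffding}: for independent uniform signs $\sigma_1,\dots,\sigma_m$, fixed $a_1,\dots,a_m\in[-1,1]$ and $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pb\Bigl(\frac1m\sum_{i=1}^m\sigma_ia_i>t\Bigr)\le e^{-mt^2/2}.
\end{equation}

\begin{proof}
Set $\gamma:=\frac1{10}\sqrt{m/n}$. Since $d/5\le m\le d/2$ and $n\ge13d$, we have $\frac1{25}\sqrt{d/n}\le\gamma\le\frac1{50}$.

\medskip
\noindent\textbf{Construction of the distributions:}
Take a shattered set of $2m+2\le d$ points, consisting of $x_0$, $x_1$ and $Z=\{z_1,z_1',\dots,z_m,z_m'\}$. Regard $\sigma\in\{-1,+1\}^m$ as a function on $Z$ by setting $\sigma(z_i)=\sigma_i$ and $\sigma(z_i')=-\sigma_i$, so that $\sum_{z\in Z}\sigma(z)=0$. Let $P^\sigma$ have equally likely labels and class-conditional masses
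\[
P_0^\sigma(z)=\frac{\alpha_0}{m}\cdot\frac{1+\gamma\sigma(z)}{1-\gamma},
\qquad
P_1^\sigma(z)=\frac{\alpha_1}{m},
\qquad z\in Z.
\]
The totals on $Z$ are $2\alpha_0/(1-\gamma)\le1$ and $2\alpha_1\le1$, whatever $\sigma$ is. The remaining mass of class $j$ is placed on $x_j$.

By shattering, there are $h_0^*,h_1^*\in\Hc$ whose restrictions to these points are the indicators of $\{x_0\}\cup\{\sigma=+1\}$ and $\{x_1\}\cup\{\sigma=-1\}$. Their errors are exactly $\alpha_0$ and $\alpha_1$, and their ambiguity is zero. Hence $P^\sigma\in\mathcal P_{\Hc}(\alpha_0,\alpha_1,\frac12,\frac12)$ and $R^*_{\amb}=0$.

\medskip
\noindent\textbf{Small ambiguity requires large correlation:}
For any pair $(h_0,h_1)$, counting only the points of $Z$ in the risks under $P^\sigma$ gives
\begin{align*}
\frac{1-\gamma}{\alpha_0}\,R_0(h_0)&\ \ge\ \frac1m\sum_{z\in Z}\bigl(1-h_0(z)\bigr)-\frac\gamma m\sum_{z\in Z}\sigma(z)h_0(z),\\
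\frac1{\alpha_1}\,R_1(h_1)&\ \ge\ \frac1m\sum_{z\in Z}\bigl(1-h_1(z)\bigr),\\
\frac2{\alpha_0+\alpha_1}\,R_{\amb}(h_0,h_1)&\ \ge\ \frac1m\sum_{z\in Z}h_0(z)h_1(z).
\end{align*}
Add these for the learner's output, use $(1-h_0)+(1-h_1)+h_0h_1\ge1$ at each of the $2m$ points, and average over $\zeta$. The result is
\[
\frac{1-\gamma}{\alpha_0}\,\overline R_0+\frac1{\alpha_1}\,\overline R_1+\frac2{\alpha_0+\alpha_1}\,\overline R_{\amb}\ \ge\ 2-\gamma T,
\]
where
\[
T=T(\sigma,S^n):=\frac1m\sum_{i=1}^m\sigma_i\,a_i(S^n),
\qquad
a_i(S^n):=\E_\zeta\bigl[\widetilde h_0(z_i)-\widetilde h_0(z_i')\bigr]\in[-1,1].
\]
Whenever \eqref{eq:feasible} holds, the terms in $\overline R_0$ and $\overline R_1$ sum to at most $2-\gamma+\rho$, and therefore
\begin{equation}\label{eq:key}
\boxed{\ \overline R_{\amb}\ \ge\ \frac{\alpha_0+\alpha_1}{2}\,\bigl(\gamma(1-T)-\rho\bigr).\ }
\end{equation}

\medskip
\noindent\textbf{Bounding the correlation:}
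Define $Q$ like $P^\sigma$, with the function $\sigma$ replaced by $0$. The density $\ell_\sigma=dP^\sigma/dQ$ equals $1+\gamma\sigma(z)$ at $(z,0)$ for $z\in Z$, and equals $1$ elsewhere. Thus $\E_Q\ell_\sigma^2=1+\E_Q(\ell_\sigma-1)^2\le1+\gamma^2/2$.

Now draw $\sigma$ uniformly, draw $S^n\sim Q^n$ independently of $\sigma$, and put $L:=\prod_{k=1}^n\ell_\sigma(X_k,Y_k)$. In this experiment,
\[
\E L^2\le e^{n\gamma^2/2}=e^{m/200}
\qquad\text{and}\qquad
\Pb\bigl(T>\tfrac9{10}\bigr)\le e^{-81m/200}.
\]
The first bound follows by conditioning on $\sigma$, and the second by conditioning on $S^n$ and using \eqref{eq:hoeffding}. By Cauchy--Schwarz,
\[
2^{-m}\sum_\sigma(P^\sigma)^n\bigl(T>\tfrac9{10}\bigr)
=\E\bigl[L\,\mathbf 1\{T>\tfrac9{10}\}\bigr]
\le\sqrt{e^{m/200}\,e^{-81m/200}}
=e^{-m/5}.
\]
Fix a $\sigma$ whose term in this average is at most $e^{-m/5}$. Under $(P^\sigma)^n$, both $T\le\frac9{10}$ and \eqref{eq:feasible} hold with probability at least $1-\delta-e^{-m/5}$. On that event, \eqref{eq:key} gives
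\[
\overline{\mathcal E}_{\amb}=\overline R_{\amb}
\ge\frac{\alpha_0+\alpha_1}{2}\Bigl(\frac1{250}-\frac1{500}\Bigr)\sqrt{\frac dn}
=\frac{\alpha_0+\alpha_1}{1000}\sqrt{\frac dn}.\qedhere
\]
\end{proof}

\end{document}
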